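# Truthful Content Prompting: The Exact Tradeoff between Distorting Recommendations and Improving the Catalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system (RS) can change what content providers make by telling them about demand, or by moving audience among them at its users' expense. The content prompting model of Prasad, Mladenov and Boutilier permits both. We ask how much of the second is needed. We use their multi-provider setting, in which myopic providers trust prompts fully and otherwise believe their latest experience. Each prompt must state the true audience for a content point other than the provider's current one. At every stage, every user must receive in expectation at least a $1-\delta$ fraction of the utility of the best available item.

Suppose there are at least two providers, and they underestimate their skills by a factor of at most $\alpha$. We show that the worst-case fraction of the optimal *catalog value* (welfare under undistorted matching) reachable in a stable state is exactly
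$$\frac{1}{\max\{1,\ (1-\sqrt\delta)^2+\alpha(1-\delta)\}}.$$
Users receive at least $1-\delta$ of that value. For $\alpha=1$, information alone guarantees half of the optimal welfare, every $\delta>1/4$ guarantees all of it, and no $\delta<1/4$ does. Our policy prompts one provider at a time and needs no knowledge of the initial beliefs.

## 1 Introduction

A recommender system sees demand that its content providers do not. Prasad, Mladenov and Boutilier (2023), henceforth PMB, propose to close this gap with *prompts*, which suggest content to a provider and promise an audience for it. They compute optimal joint prompting policies by integer programming and observe welfare gains on small instances.

These policies do more than pass on information. They also choose the matching, so they can starve a provider until it moves, or send it users who would prefer something else. Users pay for this. We therefore ask: **if the RS always tells the truth and never serves any user much worse than it could, how good a stable ecosystem can it reach?**

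The difficulty is that beliefs go stale. A prompted provider takes audience from others. Those providers fall back on content they remember fondly, and may then drive away the provider who was just prompted. Reaching a good catalog once is not enough, and the underlying game need not have any pure equilibrium to aim for.

We determine the worst-case catalog value exactly, under PMB's full-trust, collapsing-belief dynamics and for prompts that suggest a change of content. If nobody underestimates their skill and each user may lose a fraction $\delta\le 1/4$, the attainable fraction of the optimum is $1/(2-2\sqrt\delta)$. Small distortions therefore pay for themselves: they cost order $\delta$ and gain order $\sqrt\delta$. Above $1/4$, the RS can reach an optimal catalog and then stop distorting altogether.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the policy and its guarantees. Section 5 shows that no policy does better in the worst case, even with joint prompts. Proofs are in the appendices.

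## 2 Related Work

Our model is the one behind PMB's joint prompting program. Their theorems concern a single provider while all others remain fixed. They prove no welfare guarantee for providers who react to one another.

The closest question is that of Ben-Porat et al. (2019), who design mediators with high equilibrium welfare and low *intervention cost*. They study fully informed providers on a line segment, and measure intervention additively over the population. We borrow their idea of favoring providers who adopt a prescribed profile. We allow arbitrary affinities and skills, protect each user separately, and must reach the outcome from given beliefs.

Under undistorted matching, providers play a valid utility game, whose Nash equilibria attain half of the optimum (Vetta 2002). Yao et al. (2023a) bound the price of anarchy of top-$K$ recommendation. Our welfare argument sums incentive inequalities in the style of Vetta and of Roughgarden (2015). These results concern equilibria or no-regret play, and best-response dynamics in valid utility games can lose a factor linear in the number of players (Goemans, Mirrokni and Vetta 2005).

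Other work steers play by redesigning rewards (Yao et al. 2023b), making payments (Zhang et al. 2023), reweighting users (Yao et al. 2024), or advertising to players who obey for a while (Balcan, Blum and Mansour 2009). Our providers never act against their beliefs and are paid only in audience.

Without prompts, providers follow a payoff-assessment rule (Sarin and Vahid 1999). Jehiel and Samet (2005) show that such memoryless learners settle in generic perfect-information games, at outcomes that may be arbitrary. Lemma 8 is an elementary fact of the same kind.

## 3 Problem Formulation

### 3.1 Providers, Users and Matchings

**Utilities and Rewards:** There are $K\ge2$ providers, $J$ content points and finitely many users. User $q$ has affinity $\sigma(q,j)\ge0$ for point $j$, and provider $k$ has skill $s_{k,j}\in[0,1]$ there. The user's utility for this item is $w_q(k,j)=s_{k,j}\sigma(q,j)$. The RS knows affinities and skills.

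A location vector $L=(\ell_1,\dots,\ell_K)$ lists the points on offer. A matching $\mu$ gives each user a distribution over providers. Provider $k$ has *audience* $\sum_q\mu(q,k)\sigma(q,\ell_k)$, and its *reward* is $s_{k,\ell_k}$ times its audience. As in PMB's program, providers observe these expected quantities.

**Welfare:** *Delivered welfare* $V(\mu,L)$ is total user utility. Put
$$h_q(L)=\max_k w_q(k,\ell_k),\qquad W(L)=\sum_q h_q(L),\qquad \mathrm{OPT}=\max_L W(L).$$
We call $W(L)$ the *catalog value*. It is the welfare delivered by a *natural* matching, one that gives every user a best available item.

### 3.2 Beliefs, Prompts and Policies

**Dynamics:** Provider $k$ holds a skill estimate $\tilde s_{k,j}\in[0,1]$ and an audience estimate $\tilde a_{k,j}\ge0$ for each point. Their product is its *belief* at $j$. Each stage has three steps.

1. Every provider offers a point of highest belief, breaking ties by its own fixed order.
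2. The RS sees $L^t$ and chooses a matching. Each provider's estimates at its current point become its true skill and its realized audience.
3. The RS may send each provider $k$ one prompt $(j,a)$ with $j\ne\ell_k^t$. This sets $\tilde a_{k,j}=a$.

All other estimates persist. Initial estimates are arbitrary, except that $\tilde s_{k,j}\ge s_{k,j}/\alpha$, where $\alpha\ge1$ is the *pessimism bound*.

**Faithful Policies:** A matching is *$\delta$-faithful* at $L$ if
$$\sum_k\mu(q,k)\,w_q(k,\ell_k)\ge(1-\delta)\,h_q(L)\quad\text{for every user }q.$$
A policy is $\delta$-faithful if it uses such matchings after every history, including histories that do not occur.

**Truthful Prompts:** Consider a prompt $(j,a)$ sent to $k$ in stage $t$. It is *truthful* if $a$ equals the audience the policy would give $k$ in stage $t+1$, were $k$ to offer $j$ while the others made their actual choices. It is *covered* if $a$ is at most that audience. Both conditions apply whether or not $k$ accepts.

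**Stability:** A policy *settles* at $(L,\mu)$ if, from some stage on, it sends no prompts, the providers offer $L$, and the matching is $\mu$. This is non-myopic stability in PMB's sense.

Throughout, $\delta\in[0,1]$ and
$$\kappa=(1-\sqrt\delta)^2,\qquad R_0=\kappa+\alpha(1-\delta),\qquad R=\max\{1,R_0\}.$$

## 4 Faithful Prompting Policies

### 4.1 Outcomes without Selective Prompting

Three examples, all under natural matching, show why the obvious approaches fail.

*There may be no pure equilibrium.* Take two providers of skill 1, three points and three users, with $\sigma(q,j)=1+((j-q)\bmod 3)$. At every location vector some provider earns at most 3. It would earn 5 at the point following its rival's.

*Optimism is not enough.* Take points $x_i,z_i$ for $1\le i\le n$. Each has its own user, with affinity 1 for $x_i$ and small $\eta>0$ for $z_i$. Provider 0 has skill 1 at every $x_i$, provider $i$ has skill $1/2$ at $x_i$ and $z_i$, and other skills are zero. Skill estimates are correct. Audience estimates are optimistic: 2 at each $x_i$ and $\eta$ at each $z_i$. Without prompts, provider 0 tries every $x_i$, and each visit drives provider $i$ to $z_i$ for good. Welfare ends at $1+n\eta/2$, while $\mathrm{OPT}\ge n/2$.

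*Publishing everything is not enough.* Take $K$ providers of skill 1, with ties split evenly. There are two points of affinity 2 and $K$ points of affinity 1, each with its own user. After each stage, tell every provider what each point would have earned it. If all start at one popular point, they oscillate together between the two. Welfare is always 2, while $\mathrm{OPT}\ge K$.

### 4.2 The Policy

Fix a *target* vector $L^*=(j_1^*,\dots,j_K^*)$. Provider $k$ is *on target* when it offers $j_k^*$. Let $v_q=h_q(L^*)$, and fix a provider attaining this value in $L^*$ as the *owner* of $q$.

The *leader* of $q$ at $L$ is a provider attaining $h_q(L)$. We choose the owner if it is on target and attains this value, and otherwise the lowest index.

**Matchings:** For $0\le v\le h$, define
$$\theta(v,h)=\min\Big\{1,\frac{\delta h}{h-v}\Big\},\qquad g(v,h)=v\,\theta(v,h),$$
with $\theta(h,h)=1$. Thus $\theta$ is the largest probability with which an item of utility $v$ can faithfully replace one of utility $h$.

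The RS maintains a set $C$ of *secured* providers, all on target and initially none. It uses two kinds of matching.

- The *default* matching $\mu[L,C]$ sends each user to its leader. The exception is a user whose owner is in $C$: the owner then gets probability $\theta(v_q,h_q(L))$ and the leader gets the rest.
- The *squeeze* $\mu[L,C,k]$, for $k\notin C$, differs only on users led by $k$. If such a user's owner is on target and is not $k$, the owner gets probability $\theta(v_q,h_q(L))$. Otherwise a fixed provider other than $k$ gets probability $\delta$. In both cases $k$ gets the rest.

Let $P_k$ be the reward of $k$ under its own squeeze.

**Homes and Floors:** The *home* $H_k$ is the most recent point other than $j_k^*$ that $k$ has offered. Let $r_k$ be its belief there, with $r_k=-\infty$ if it has no home yet. For an on-target provider, the RS can compute $r_k$ from past rewards and prompts. Put
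$$m_q=\max\Big\{v_q,\ \max_{k\notin C\text{ with a home}}w_q(k,H_k)\Big\}.$$
If $m_q>v_q$ and the owner of $q$ is not in $C$, the lowest-indexed $k\notin C$ whose home attains $m_q$ *claims* $q$. Define the *floors*
$$Y_k=\sum_{q\text{ owned by }k}g(v_q,m_q),\qquad X_k=\sum_{q\text{ claimed by }k}m_q.$$
The RS can guarantee $Y_k$ to $k$ on target, even if all other unsecured providers return home. An unsqueezed provider at home earns at least $X_k$.

**Rounds:** The policy runs in rounds. A round that begins at location vector $L$ proceeds as follows.

1. *Bookkeeping.* Update the homes. If a home has changed or been assigned for the first time, or a member of $C$ is off target, reset $C=\emptyset$. While some on-target $k\notin C$ has $r_k<Y_k$, add it to $C$ and recompute the floors.
2. *Opening.* Use $\mu[L,C]$ for one stage, without prompts.
3. *Probes.* Consider each $k\notin C$ in turn.
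   - (a) If $k$ is on target, squeeze it for one stage. If $r_k<X_k$, end that stage by prompting it with its home (a *reminder*).
   - (b) If $k$ is off target and $P_k<Y_k$, squeeze it for one stage and prompt it with its target (an *invitation*).
4. *Stop.* Use $\mu[L,C]$ from now on, without prompts.

Whenever the RS sees a location vector other than $L$, it begins a new round with the current stage as the opening. A prompt to $k$ at $j$ promises the audience that this opening would give $k$ if $k$ alone moved to $j$.

### 4.3 Guarantees

**Theorem 1.** *In the model of Section 3, for every target $L^*$ and all initial beliefs with pessimism bound $\alpha$, the policy is $\delta$-faithful and its prompts are truthful. It settles at some $(L,\mu)$ with*
$$W(L)\ge W(L^*)/R\qquad\text{and}\qquad V(\mu,L)\ge(1-\delta)W(L).$$
*If $L^*$ is optimal and $R_0<1$, then $\mu$ is natural and $V(\mu,L)=\mathrm{OPT}$.*

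The policy does not use $\alpha$ or the initial beliefs. It terminates because it invites a provider only when it can protect that provider against every unsecured rival's home. This caution could be costly, since a home that nobody occupies can block an invitation while serving no user. Step 3(a) controls that cost. A provider that stays on target despite a squeeze and a reminder must earn enough to account for what its empty home blocks.

The condition $R_0<1$ is equivalent to
$$\delta>\delta^*(\alpha)=\left(\frac{\alpha}{1+\sqrt{\alpha^2-\alpha+1}}\right)^2,$$
so $\delta^*(1)=1/4$. For $\alpha=1$ and an optimal target, the guarantees as fractions of OPT are:

| $\delta$ | 0 | 0.01 | 0.04 | 0.16 | $>0.25$ |
|---|---|---|---|---|---|
| Catalog value | 1/2 | 5/9 | 5/8 | 5/6 | 1 |
| Delivered welfare | 0.50 | 0.55 | 0.60 | 0.70 | 1 |

Theorem 1 gives only finite time, since providers may react to arbitrarily small differences. Finite resolution gives a polynomial bound.

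**Theorem 2.** *Suppose that providers round beliefs down to multiples of $\varepsilon$ before comparing them, and that the policy rounds both sides of its three tests in the same way. Let $U$ bound the initial beliefs and every total affinity $\sum_q\sigma(q,j)$. Then the policy remains faithful and truthful, and settles within $O(K^4J^2(1+U/\varepsilon)^2)$ stages at $L$ with $W(L)\ge(W(L^*)-\alpha K\varepsilon)/R$.*

Given the target, each stage takes polynomial computation. Both theorems apply to approximately optimal targets.

## 5 Limits of Joint Prompting

A policy might hope to do better by knowing all beliefs and prompting many providers at once. In the worst case it cannot.

**Theorem 3.** *For all $\alpha\ge1$, $\delta\in[0,1]$ and $\gamma>0$, there is an instance of the model of Section 3 with pessimism bound $\alpha$ on which every $\delta$-faithful policy with covered prompts has $W(L^t)\le(1/R+\gamma)\,\mathrm{OPT}$ at every stage.*

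Truthful prompts are covered, so $1/R$ is the exact worst-case ratio for catalog value. Since $V\le W$, the theorem also limits delivered welfare. For $\alpha=1$ and $\delta\le1/4$, the best guarantee on delivered welfare lies between $(1+\sqrt\delta)/2$ and $1/(2-2\sqrt\delta)$. It is therefore $\frac12+\frac12\sqrt\delta+O(\delta)$.

PMB read a promise as a minimum audience. If the RS may understate audiences in this way, the ratio is exact for delivered welfare too.

**Corollary 4.** *In the same model, some $\delta$-faithful policy with covered prompts settles at a natural matching that delivers at least $\mathrm{OPT}/R$. No such policy guarantees a larger fraction.*

## 6 Concluding Remarks

In this model, and absent skill underestimates, truthful information alone secures half of the optimal welfare in a stable state. A per-user tolerance above one quarter secures the rest, and is needed only temporarily.

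We have not determined the exact delivered welfare under truthful prompts for $0<\delta\le\delta^*(\alpha)$, where our bounds differ by the factor $1-\delta$. We also leave open whether polynomially many stages suffice without rounding. Partial trust, noisy audiences and forward-looking providers lie outside our analysis.

## Appendix A: Proofs for Section 4

### A.1 Faithfulness and Truthfulness

**Lemma 5.** *Let $0\le v\le h$ and $\theta=\theta(v,h)$.*

*(a) $g(v,h)$ is nonincreasing in $h$. Also $\theta v+(1-\theta)h\ge(1-\delta)h$, with equality if $\theta<1$.*

*(b) $v-g(v,h)\le\kappa h$.*

*(c) If $\theta<1$, then $v+\alpha(1-\theta)h\le R_0h$.*

*Proof.* Part (a) follows from the definition. Part (b) is trivial when $\theta=1$. Otherwise put $d=1-v/h>0$. Then
$$\frac{v-g(v,h)}{h}=(1-d)\Big(1-\frac\delta d\Big)=1+\delta-d-\frac\delta d\le1+\delta-2\sqrt\delta=\kappa.$$
For (c), write $g=g(v,h)$. Since $\alpha\ge1$,
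$$v+\alpha(1-\theta)h\le(v-g)+\alpha\big(g+(1-\theta)h\big)\le\kappa h+\alpha(1-\delta)h.\qquad\square$$

**Lemma 6.** *In every round, after bookkeeping:*

*(a) All matchings used are $\delta$-faithful. Relative to the default, squeezing $k$ does not raise its reward and does not lower anyone else's.*

*(b) Each $k\in C$ has $r_k<Y_k$ and earns at least $Y_k$ in every stage.*

*(c) Each off-target $k$ earns at least $X_k$ in every stage in which it is not squeezed.*

*Proof.* (a) Faithfulness follows from Lemma 5(a), or from the leader keeping probability at least $1-\delta$. Consider a user led by $k$. If its owner is in $C$, the squeeze equals the default. Otherwise the default gives the whole user to $k$. So the squeeze only moves probability away from $k$.

For the remaining parts, (a) lets us consider only the default matching. On-target providers offer $q$ utility at most $v_q$. Off-target providers are at home and outside $C$. Hence $h_q(L)\le m_q$.

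(b) From each user it owns, $k$ earns $g(v_q,h_q(L))\ge g(v_q,m_q)$. The inequality $r_k<Y_k$ held when $k$ last joined $C$. Since then, $k$ has stayed on target without being prompted, so $r_k$ is unchanged. No home has changed and $C$ has only grown, so no $m_q$ has risen and $Y_k$ has not fallen.

(c) Suppose $k$ claims $q$. Since $k$ is at home, $h_q(L)=m_q>v_q$. Only homes of unsecured providers attain this value, and $k$ has the lowest index among them. So $k$ leads $q$. The owner of $q$ is outside $C$, so $k$ earns all of $m_q$. $\square$

**Lemma 7.** *Immediately after a probe, only the probed provider can move. Every prompt is truthful, and a round that reaches Step 4 settles. Moreover:*

*(a) An invitation makes the belief at the target at least $Y_k/\alpha$, and at least $Y_k$ if $k$ has offered its target before. If $k$ accepts, it joins $C$.*

*(b) A reminder makes $r_k\ge X_k$.*

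*Proof.* Call a provider *satisfied* if, with its other beliefs as they stand, it would stay after earning its default reward. If the round continues past its opening, all providers are satisfied.

During a probe of $k$, every other provider earns at least its default reward and receives no prompt. It therefore stays and remains satisfied. If $k$ also stays, it does so after earning at most its default reward, so it remains satisfied too.

By induction, only the probed provider can move, which makes each promise truthful. If Step 4 is reached, all providers are satisfied and nobody moves again.

(a) If $k$ accepts, no home changes and $C$ is not reset. Since $r_k=P_k<Y_k$, and $Y_k$ cannot fall as $C$ grows, bookkeeping adds $k$ to $C$. By Lemma 6(b), the promised audience is worth at least $Y_k$ at the true skill. The skill estimate is at least $1/\alpha$ of the truth, and is exact if $k$ has offered the target before.

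(b) By induction within the round, earlier reminders only raised values $r_{k'}$. So if $k$ alone goes home, bookkeeping changes neither the homes nor $C$. By Lemma 6(c), the promised audience is worth at least $X_k$, and $k$ knows its skill at home.

In neither case does the bookkeeping after acceptance depend on the promised number, so promises are well defined. $\square$

### A.2 Termination

The *key* of a point, for a given provider, is the pair (belief, tie-breaking priority), ordered lexicographically. A provider always offers the point with the largest key.

**Lemma 8.** *Fix a provider and a set $Z$ of points. Call the point outside $Z$ that it offered most recently its anchor. Let $\Phi$ be the largest key among points outside $Z$ other than the anchor, or $-\infty$ if there are none. Each change or first assignment of the anchor strictly decreases $\Phi$. Otherwise, $\Phi$ changes only through a prompt at one of the points over which it is defined.*

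*Proof.* Between anchor changes, none of these points is offered, so only prompts alter their keys. When $j$ becomes the anchor, it has the largest key of all, and this key is the old $\Phi$. The new $\Phi$ is a maximum over points other than $j$, so it is smaller. $\square$

The policy uses finitely many matchings at finitely many location vectors, and each skill estimate is either initial or true. So beliefs take at most $D$ values, for some finite $D$. Each provider then has at most $JD$ possible keys.

**Lemma 9.** *The policy reaches Step 4 within $O(K^4J^2D^2)$ stages.*

*Proof.* Apply Lemma 8 with $Z=\{j_k^*\}$. The anchor is the home, and prompts name only homes and targets. So each home changes at most $JD$ times.

By Lemma 6(b), a secured provider never returns to its home. If it moves at all, its home changes. Thus $C$ only grows between home changes.

Call a maximal run of consecutive rounds with the same homes and the same $C$ a *phase*. There are at most $(KJD+1)(K+1)$ phases, and the floors are constant within each.

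Fix a phase and a provider $k$. Call a move *internal* if it occurs between two rounds of this phase. Internal moves are between home and target. We make three observations.

1. A move immediately after an invitation is not internal. Either $k$ goes to its target and joins $C$, or its home changes.
2. An off-target provider is squeezed only when it is invited. So an internal departure from home follows an unsqueezed stage, and leaves $r_k\ge X_k$ by Lemma 6(c). A reminder also leaves $r_k\ge X_k$. Hence $k$ receives at most one reminder in the phase.
3. Once it has made an internal move, $k$ has offered its target. Any later invitation gives it a belief of at least $Y_k>P_k$ there. It then moves, which ends the phase.

Consequently $k$ receives at most one prompt between its first and last internal moves. Lemma 8 with $Z=\emptyset$, applied before and after that prompt, shows that $k$ makes $O(JD)$ internal moves.

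Consecutive rounds of a phase are separated by an internal move, so a phase has $O(KJD)$ rounds. Each round uses at most $K+1$ stages before Step 4. Multiplying gives the bound. $\square$

### A.3 Welfare

*Proof of Theorem 1.* Lemmas 6, 7 and 9 show that the policy is faithful and truthful, and settles at $(L,\mu[L,C])$. Faithfulness gives $V\ge(1-\delta)W(L)$.

Consider the final round, in which nobody moves, and write $h_q=h_q(L)$. Let $N$ be the set of off-target providers, and $I$ the set of on-target providers outside $C$.

A provider $k\in N$ either had $P_k\ge Y_k$ or declined an invitation while its belief at home was $P_k$. By Lemma 7(a),
$$Y_k\le\alpha P_k\qquad(k\in N).\tag{1}$$
A provider $k\in I$ had $r_k\ge Y_k$ after bookkeeping. Its probe did not lower $r_k$ and left $r_k\ge X_k$. It nevertheless stayed after earning $P_k$, so $\max\{X_k,Y_k\}\le P_k$. Since $0\le\kappa\le1$,
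$$(1-\kappa)Y_k+\kappa X_k\le P_k\qquad(k\in I).\tag{2}$$
Adding these inequalities gives
$$\Delta:=\sum_{k\in N}(\alpha P_k-Y_k)+\sum_{k\in I}\big(P_k-(1-\kappa)Y_k-\kappa X_k\big)\ge0.$$

Each of $P_k$, $Y_k$ and $X_k$ is a sum over users, so we can write $\Delta=\sum_q\Delta_q$. The only positive term in $\Delta_q$ comes from the leader of $q$. The negative terms come from its owner and its claimant. We show that
$$v_q+\Delta_q\le R\,h_q\quad\text{for every }q.\tag{3}$$
Drop the subscript from $v_q$, $h_q$ and $m_q$. If the claimant is in $N$, its home is occupied and $m=h$. If the claimant is in $I$, it contributes $-\kappa m$.

*Case 1: the owner is in $N$.* The leader contributes at most $\alpha(1-\delta)h$, and the owner contributes $-g(v,m)$. If $m=v$, then $v-g(v,m)=0$. If $m>v$, the user has a claimant, and $v-g(v,m)\le\kappa m$ by Lemma 5(b). The amount $\kappa m$ equals $\kappa h$ if the claimant is in $N$, and is cancelled if the claimant is in $I$. In all cases $v+\Delta_q\le R_0h$.

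*Case 2: the owner is on target and $h>v$.* The leader is in $N$ and contributes $\alpha(1-\theta(v,h))h$. Discard the negative terms. If $\theta(v,h)=1$, then $v+\Delta_q\le v<h$. Otherwise Lemma 5(c) gives $v+\Delta_q\le R_0h$.

*Case 3: the owner is in $C$ and $h=v$.* The owner is the leader, so there is no positive term and $v+\Delta_q\le h$.

*Case 4: the owner is in $I$ and $h=v$.* The owner is the leader, and contributes $(1-\delta)v-(1-\kappa)g(v,m)$ in its two roles. If $m=v$, then $v+\Delta_q=(1-\delta+\kappa)v$. If $m>v=h$, the claimant must be in $I$, and Lemma 5(b) gives
$$v+\Delta_q\le v+(1-\delta)v-(1-\kappa)(v-\kappa m)-\kappa m\le(1-\delta+\kappa)v.$$
Either way $v+\Delta_q\le R_0h$, because $\alpha\ge1$.

An on-target owner forces $h\ge v$, so these cases are exhaustive. Summing (3),
$$W(L^*)\le W(L^*)+\Delta\le R\,W(L).\tag{4}$$

Finally, suppose that $L^*$ is optimal and $R_0<1$. Then $R=1$, so $W(L)=\mathrm{OPT}$ and (3) holds with equality for every user. In Case 2 the inequality is strict, so that case does not occur. Every user with a secured owner is therefore led by that owner, and the default matching is natural. $\square$

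*Proof of Theorem 2.* Form keys from rounded beliefs. All beliefs lie in $[0,U]$, so we may take $D=\lfloor U/\varepsilon\rfloor+1$. Rounding is monotone, and providers and policy round alike. The proofs of Lemmas 6–9 therefore hold with each test and each provider's comparison read on rounded values.

In the final round, a rounded inequality $b\le P_k$ implies the exact inequality $b\le P_k+\varepsilon$. So (1) and (2) hold with $P_k+\varepsilon$ in place of $P_k$, and $\Delta\ge-\alpha K\varepsilon$. Inequality (3) is unchanged, and the second inequality in (4) gives the result. $\square$

## Appendix B: Proofs for Section 5

*Proof of Theorem 3.* We may assume $R=R_0>1$, which implies $\delta<1$. Fix a small $\eta>0$. Put $v=1-\sqrt\delta$ if $\delta>0$, and $v=1-\eta$ if $\delta=0$. Let $g=g(v,1)$, so that $v<1-\delta$ and $v-g\ge\kappa-\eta$. Set
$$a=\alpha(1-\delta)-g-\eta,$$
which is positive for small $\eta$.

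For $1\le i\le K$, create points $x_i,z_i$ and users $q_i,q_i'$.

- User $q_i$ has affinity 1 for $x_i$ and, if $i<K$, affinity $v$ for $z_{i+1}$.
- User $q_i'$ has affinity $a$ for $z_i$.
- Provider $i$ has skill 1 at $x_i$ and $z_i$. Its skill estimates there are 1 and $1/\alpha$, and its audience estimate at $x_i$ is 1.

All other affinities, skills and estimates are zero. Every provider $i$ thus starts at $x_i$. We claim that nobody ever moves.

Suppose otherwise. Let $t$ be the first stage at which some provider has moved, and let $i$ be the lowest-indexed such provider.

Before stage $t$, only provider $i$ offered positive utility to $q_i$. Faithfulness gave it a reward of at least $1-\delta$. Prompts cannot name its current point, so its belief at $x_i$ is at least $1-\delta$.

Every prompt it has received at $z_i$ refers to a stage no later than $t$. If $i>1$, provider $i-1$ offers $x_{i-1}$ in that stage. A faithful matching then sends $q_{i-1}$ to provider $i$ with probability at most $\delta/(1-v)$. So a covered promise is at most $a+g$, and this bound also holds for $i=1$.

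Provider $i$ has never offered $z_i$, so its belief there is at most $(a+g)/\alpha<1-\delta$. Its beliefs at all remaining points are zero. It therefore offers $x_i$ in stage $t$, a contradiction.

Hence $W(L^t)=K$ at every stage, whereas
$$\mathrm{OPT}\ge W(z_1,\dots,z_K)=Ka+(K-1)v\ge(K-1)(R_0-2\eta).$$
Taking $K$ large and $\eta$ small completes the proof. $\square$

**Remark.** If $\alpha=1$ or $\delta=0$, the bound for truthful policies holds with two providers, even if prompts may name the current point. Take $v$ as above and $\theta=\theta(v,1)$. Use two points $x,z$, each with its own user, of affinities 1 and $a=\alpha(1-\theta)-\eta$. Give provider 1 the skills and estimates above, and give provider 2 skill $v$ at $x$ only. Any faithful matching gives provider 1 at least $1-\theta>a/\alpha$ at $x$. Neither experience nor a truthful prompt can therefore move it. So $W=1$, while $\mathrm{OPT}\ge a+v$, which tends to $R_0$ as $\eta\to0$ in both cases.

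*Proof of Corollary 4.* Run the policy of Theorem 1 with an optimal target until Step 4. Keep its matching for $J-1$ more stages, and prompt each provider with promise 0 at each of its other points. These prompts are covered and cause no moves. Then stop prompting and always send each user to its leader.

From this point on, a provider can move only after earning zero, so its beliefs away from its current point remain zero. The leader of any user with $h_q>0$ earns a positive reward and stays. Thus no $h_q$ ever falls.

By Lemma 8 with $Z=\emptyset$, only finitely many moves occur. The policy therefore settles at a natural matching with welfare at least $\mathrm{OPT}/R$. Theorem 3 shows that this fraction cannot be improved. $\square$
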